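\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\bH}{\mathbb H}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\DeclareMathOperator{\dist}{dist}

\title{Drift estimation for discretely sampled SPDEs\\ on a domain of unknown shape}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The maximum likelihood estimator (MLE) of the drift of the fractional stochastic heat equation, computed from $N$ Fourier modes on $[0,T]$, uses $N$ eigenvalues of the Laplacian. Its limit law depends on the domain only through the volume. We ask whether knowing the volume is enough, and show that the answer is decided by the smoothness of the boundary. For $C^s$ domains of given volume in $\R^d$, $d\ge2$, an unknown noise level and a sufficiently fine time grid of polynomial size, the minimax rate is
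$$T^{-1/2}N^{-\beta/d-1/2}+N^{-(2s-1)/d+o(1)},$$
where $\beta$ is the power of the Laplacian. For fixed $T$ the critical smoothness is $s_*=(2\beta+d+2)/4$. Above it, an explicit estimator has the same limit law as the MLE that knows the domain. Below it, no estimator attains even the rate of that MLE. The proof rests on a result in spectral geometry: the first $N$ Dirichlet eigenvalues of a $C^s$ domain give its volume with error $O(N^{-(2s-1)/d})$, and this exponent is optimal when the eigenvalues are known to any polynomial accuracy.

\medskip\noindent
\textsc{Keywords:} fractional stochastic heat equation, drift estimation, discrete sampling, minimax rate, Weyl's law, nearly isospectral domains.

\noindent
\textsc{MSC2020:} 60H15, 62M05, 35P20, 58J53
\end{abstract}

\section{Introduction}

In the spectral approach to inference for stochastic partial differential equations (SPDEs), the data are the first $N$ Fourier modes of the solution; see \cite{HR} and the survey \cite{C}. Cialenco, Delgado-Vences and Kim \cite{CDK} study the MLE of the drift of the fractional stochastic heat equation when $N$ and the horizon $T$ both grow, as well as its discretization on $M$ time steps. Douissi and Alshahrani \cite{DA} give rates of normal approximation for these estimators, assuming $T^3N^{6\beta/d+1}/M^2\to0$ in the discrete case. A minimum contrast alternative is developed in \cite{Kr}. In all these works the eigenvalues are known. Estimators based on point values or local averages \cite{HT,AR} can do without eigenvalues, because the sensors supply a unit of length. A collection of Fourier modes supplies no such unit.

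The asymptotic variance in \cite{CDK} involves the domain only through the constant in Weyl's law, that is, through its volume. This suggests a question in the spirit of Kac \cite{Kac}. \emph{Can an observer who is given only the sampled modes and the volume estimate the drift as well as one who knows the domain?} Replacing the eigenvalues by their Weyl approximation will not do, since the boundary term has relative size $N^{-1/d}$, far above the statistical error $T^{-1/2}N^{-\beta/d-1/2}$. We have not found this question in the literature.

It leads to the problem of recovering the volume from finitely many eigenvalues. Without geometric bounds this is hopeless: on manifolds, the volume and any finite part of the spectrum can be prescribed independently \cite{Lo,HW}. When a full heat trace expansion is available, Stern \cite{St} approximates its coefficients by filtered sums over a truncated spectrum, and we also use a filter to remove unwanted terms. For boundaries of limited smoothness, the formulas known to us have two terms. At wavelength $h$ their relative remainder is $o(h)$ for Lipschitz domains \cite{Br,FL}, $O(h^{1+\alpha/(2+\alpha)})$ for Riesz means on $C^{1,\alpha}$ domains \cite{FG}, and $O(h^2)$ for the heat trace on $C^{1,1}$ domains \cite{vdB}.

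\smallskip\noindent
\textbf{Our goal} is to find the optimal exponent in both problems. The model is described in Section~\ref{sec:setup}, and the results are the following.
\begin{itemize}
\item[$\rhd$] In Section~\ref{sec:volume} we show that one fixed filter recovers the volume of every $C^s$ domain with error $O(h^{2s-1})$, where $h\asymp N^{-1/d}$. For $C^{1,\alpha}$ domains this is $O(h^{1+2\alpha})$. Each derivative of the boundary thus gains two powers of $h$; Smith and Zworski \cite{SZ} found a doubling of this kind for potentials. We then prove that the exponent is optimal. We construct pairs of domains whose first $N$ eigenvalues agree to any prescribed polynomial accuracy, and whose volumes differ by at least $N^{-(2s-1)/d-\varepsilon}$.
\item[$\rhd$] In Section~\ref{sec:mle} we estimate the ratios of the eigenvalues from realized variances, fix their scale with the filter, and insert the result in the discretized MLE of \cite{CDK}. This estimator has the optimal rate exponent for every $s>1$, and it is asymptotically efficient above a critical smoothness. For the ordinary heat equation and fixed $T$, the critical class is $C^{1+d/4}$. In the plane this is $C^{3/2}$, while for $d\ge5$ bounded curvature is not enough.
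\end{itemize}
The technical lemmas are proved in Appendix~\ref{app}.

\smallskip\noindent
\textbf{Open problems and future work.} Our lower bound loses a factor $N^{\varepsilon}$ and assumes that $M$ grows polynomially in $N$. We do not know the exact order of the risk below the critical smoothness, or how well $N$ \emph{exactly} known eigenvalues determine the volume. Our estimator also uses the spatial colour of the noise. For space-time white noise, it would be interesting to know whether an unknown shape inflates the asymptotic variance.

\section{Setup of the problem and notation}\label{sec:setup}

Fix $d\ge2$ and $s>1$. Put $m=\lceil s\rceil-1$ and $C^s=C^{m,s-m}$. We write $x=(x',x_d)$ and $\Omega_\phi=\{x_d>\phi(x')\}$. Let $\cD(s,R)$ be the class of domains $G\subset\R^d$ of diameter at most $R$ with the following property: for each $x_0\in\partial G$, in suitable Cartesian coordinates, $G$ coincides in $B(x_0,1/R)$ with some $\Omega_\phi$, where $\|\phi\|_{C^s(\R^{d-1})}\le R$. The subclass with $|G|=1$ is denoted by $\cD_1(s,R)$.

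Let $\lambda_1^2\le\lambda_2^2\le\dots$ be the Dirichlet eigenvalues of $-\Delta$ on $G$, with orthonormal eigenfunctions $h_k$. By domain monotonicity, $\lambda_k\asymp k^{1/d}$ uniformly over $\cD(s,R)$. Weyl's law gives $\lambda_k^2k^{-2/d}\to\varpi:=4\pi^2(|B(0,1)|\,|G|)^{-2/d}$. As in \cite{CDK}, consider
$$
dU+\theta(-\Delta)^\beta U\,dt=\sigma\sum_{k\ge1}\lambda_k^{-\gamma}h_k\,dw_k(t),\qquad U(0)=0,
$$
with independent Brownian motions $w_k$. The Fourier modes are the independent processes
\begin{equation}\label{eq:ou}
du_k=-\theta\mu_ku_k\,dt+\sigma\lambda_k^{-\gamma}dw_k,\qquad u_k(0)=0,\qquad \mu_k:=\lambda_k^{2\beta}.
\end{equation}
The solution takes values in $L^2(G)$ if $\gamma>d/2$. We use only \eqref{eq:ou}, and allow any $\beta,\gamma>0$.

The data are the numbers $u_k(t_i)$, where $k\le N$, $t_i=iT/M$, $0\le i\le M$ and $T\ge1$. The observer knows $d$, $\beta$, $\gamma$ and the volume, which we normalize to one, but has no access to the $\lambda_k$ or the $h_k$. The unknown parameter is
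$$
(\theta,\sigma,G)\in\cP:=[\theta_-,\theta_+]\times(0,\infty)\times\cD_1(s,R),\qquad 0<\theta_-<\theta_+ .
$$
Our benchmark is the continuous time MLE for a known domain,
$$
\widehat\theta_{N,T}=-\frac{\sum_{k\le N}\lambda_k^{2\beta+2\gamma}\int_0^Tu_k\,du_k}{\sum_{k\le N}\lambda_k^{4\beta+2\gamma}\int_0^Tu_k^2\,dt}.
$$
The statistical, geometric and discretization errors will be measured by
$$
a_{N,T}=T^{-1/2}N^{-\beta/d-1/2},\qquad b_N=N^{-(2s-1)/d},\qquad \omega=TN^{2\beta/d}/M .
$$
Limits are taken as $N\to\infty$, with $T$ and $M$ allowed to depend on $N$. Constants $c,C$ and the symbols $O$, $O_\bP$ are uniform over the class of parameters or domains under discussion.

\begin{remark}
Some information on the size of $G$ is necessary, since $(\theta,\sigma,G)$ and $(\alpha^{2\beta}\theta,\alpha^{-\gamma}\sigma,\alpha G)$ give the same law in \eqref{eq:ou}. We treat $\sigma$ as unknown because the estimators of \cite{CDK} do not require it.
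\end{remark}

\section{Recovering the volume from a large number of eigenvalues}\label{sec:volume}

Fix an integer $n>2s-1$ and a real $f_0\in C_c^\infty((0,1))$ with $(2\pi)^{-d}\int_{\R^d}f_0(|\xi|)\,d\xi=1$. Our filter is the Richardson extrapolation
$$
f(\lambda)=\sum_{l=1}^n(-1)^{l-1}\binom nl\,l^d f_0(l\lambda).
$$
It is supported in $(0,1)$, and its construction requires only an upper bound for $s$.

\begin{theorem}\label{th:volume}
For all $G\in\cD(s,R)$ and $0<h\le1$,
$$
\Big|\,h^d\sum_{k\ge1}f(h\lambda_k)-|G|\,\Big|\le Ch^{2s-1}.
$$
\end{theorem}

With $h=1/\lambda_N$, the sum uses only $\lambda_1,\dots,\lambda_N$ and the error is $O(b_N)$.

For an open set $\Omega$, let $e_\Omega(x)$ be the diagonal of the kernel of $f_0(\sqrt{-\Delta_\Omega})$, so that $e_{\R^d}=1$. For $\nu\ge0$, let $\cL_\nu$ be the space of locally Lipschitz functions $\varphi$ on $\R^{d-1}$ with $\varphi(0)=0$ and finite norm $\|\varphi\|_\nu=\|(1+|x'|)^{-\nu}\nabla\varphi\|_\infty$. For a multi-index $a$ and $\varphi\in\cL_0$, put
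$$
\cE_a(\varphi)=\int_{\Omega_\varphi\cap\{x'\in[0,1]^{d-1}\}}x^a\,\big(e_{\Omega_\varphi}(x)-1\big)\,dx .
$$
We call a map on $\cL_0$ \emph{tame} if it is $C^\infty$ and if it and all its derivatives are bounded on bounded sets.

\begin{lemma}\label{le:local}
(i) If $\Omega$ and $\Omega'$ contain $x$ and coincide in $B(x,\rho)$, then $|e_\Omega(x)-e_{\Omega'}(x)|\le C_p(1+\rho)^{-p}$ for every $p$.

(ii) The functional $\cE_a$ is tame. For all $j$ and $\nu$, the derivative $D^j\cE_a(\varphi)$ extends to a bounded symmetric $j$-linear form on $\cL_\nu$, which is a tame function of $\varphi\in\cL_0$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:volume}]
For a function $F$ on $[0,n]$, write $\mathsf D_hF=\sum_{l=0}^n(-1)^l\binom nlF(lh)$. Call $F$ \emph{negligible} if $\mathsf D_hF=O(h^{2s-1})$. Functions that are $O(h^{2s-1})$ are negligible, and so are polynomials of bounded degree with bounded coefficients. The theorem says that
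$$
F(h)=h^d\sum_kf_0(h\lambda_k)-|G|=\int_G\big(e_{G/h}(x/h)-1\big)\,dx,\qquad F(0)=0,
$$
is negligible.

\emph{Step 1: localization.} Choose smooth functions $\chi$ that sum to one near $\partial G$, each supported in a ball $B(x_0,1/(2R))$ with $x_0\in\partial G$. Their number, their derivatives and the size of the neighbourhood are controlled by $R$. By Lemma~\ref{le:local}(i), up to $O(h^n)$, the function $F$ is the sum of the terms
$$
F_\chi(h)=\int_{\Omega_\phi}\chi(x)\big(e_{\Omega_\phi/h}(x/h)-1\big)\,dx .
$$
Insert $1=h^{1-d}\int\mathbf 1\{x'\in y+[0,h]^{d-1}\}\,dy$, replace $x$ by $(y,\phi(y))+hx$, and expand $\chi$ by Taylor's formula. The decay in Lemma~\ref{le:local}(i) controls the remainder, and we get
\begin{equation}\label{eq:Fchi}
F_\chi(h)=\sum_{|a|<n}h^{1+|a|}\int\chi_a(y)\,\cE_a(\phi_{y,h})\,dy+O(h^n).
\end{equation}
Here $\chi_a(y)=(\partial^a\chi)(y,\phi(y))/a!$ and $\phi_{y,h}(x')=(\phi(y+hx')-\phi(y))/h$.

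\emph{Step 2: linearization in the rough part.} Write $\phi_{y,h}=L_y+P+r$, where
$$
L_y(x')=\nabla\phi(y)\cdot x',\qquad P(x')=\sum_{2\le|b|\le m}h^{|b|-1}\partial^b\phi(y)\frac{x'^b}{b!}.
$$
With $\nu=n+1$ we have $\|P\|_\nu\le Ch$ and $\|r\|_\nu\le Ch^{s-1}$. The segment from $L_y$ to $\phi_{y,h}$ is bounded in $\cL_0$. Expand $\cE_a$ along it to an order $j_0$ with $j_0\min(1,s-1)\ge2s-2$. By Lemma~\ref{le:local}(ii), the remainder and all terms containing $r$ at least twice are $O(h^{2s-2})$. They contribute $O(h^{2s-1})$ to \eqref{eq:Fchi}.

In the terms containing $r$ once, substitute $r=\phi_{y,h}-L_y-P$. What remains of \eqref{eq:Fchi} is then a polynomial in $h$ and a linear combination of terms $h^iJ(h)$, with
\begin{align*}
J(h)&=\int\big\langle\Theta(y),\,\phi(y+h\,\cdot)-\phi(y)\big\rangle\,dy,\qquad i=|a|+\sum_{l<j}(|b_l|-1),\\
\Theta(y)&=\chi_a(y)\prod_{l<j}\partial^{b_l}\phi(y)\;D^j\cE_a(L_y)\big[x'^{b_1},\dots,x'^{b_{j-1}},\,\cdot\,\big]\in\cL_\nu^* .
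\end{align*}
The function $\Theta$ has compact support. By Lemma~\ref{le:local}(ii), it is H\"older of the positive order $s-\max(1,|b_1|,\dots,|b_{j-1}|)$, which is at least $s-1-i$.

\emph{Step 3: the regularities of $\Theta$ and $\phi$ add.} Put $t=2s-1-i$. Since $J(h)=O(h)$, the term $h^iJ(h)$ is negligible if $t\le1$. So assume $t>1$, and note that $t<n-i$.

Let $\phi=\sum_{q\ge0}\phi_q$ be a Littlewood--Paley decomposition. Then $\|\nabla^l\phi_q\|_\infty\le C2^{q(l-s)}$, and $J=\sum_qJ_q$ accordingly. As a function of $y$, the difference $\phi_q(y+h\,\cdot)-\phi_q(y)$ has its Fourier support in that of $\phi_q$. In $J_q$ we may therefore replace $\Theta$ by a slightly wider Littlewood--Paley block $\Theta_q$, and $\int\|\Theta_q\|\,dy\le C2^{-q(s-1-i)}$. The $x'$-gradient of $\phi_q(y+hx')$ is $h\nabla\phi_q(y+hx')$. Hence
$$
|J_q(h)|\le C2^{-qt}\,h2^q,\qquad\text{and}\qquad |J_q^{(l)}(h)|\le C2^{-qt}\,2^{ql}\quad\text{if } h2^q\le n,\ l\le n .
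$$
Use the first bound when $h2^q>1$. When $h2^q\le1$, use the second, with the Leibniz rule and the inequality $|\mathsf D_hF|\le h^n\sup_{[0,nh]}|F^{(n)}|$. Because $1<t<n-i$, we obtain
$$
|\mathsf D_h(h^iJ)|\le Ch^i\sum_{q\ge0}2^{-qt}\min\big\{(h2^q)^{n-i},\,h2^q\big\}\le Ch^{i+t}=Ch^{2s-1}.\qedhere
$$
\end{proof}

\subsection{Optimality of the exponent by multiple scattering}

\begin{theorem}\label{th:pair}
There is $R_0=R_0(s,d)$ with the following property. For all $K,\varepsilon>0$ and all large $N$, there are $G_0,G_1\in\cD_1(s,R_0)$ and a number $\alpha=\alpha_N\to1$ such that
$$
|\alpha-1|\ge b_NN^{-\varepsilon},\qquad
\max_{k\le N}\Big|\frac{\lambda_k(G_1)}{\alpha\lambda_k(G_0)}-1\Big|\le N^{-K}.
$$
\end{theorem}

Thus $G_0$ and $\alpha G_1$ have almost the same first $N$ eigenvalues, while their volumes are $1$ and $\alpha^d$. The source of this effect is that a boundary bump of slope $\eta$ displaces long waves by slightly more than its volume, with an excess of order $\eta^2$. We keep this excess and cancel, to high order, every other difference between two bumps. Cancelling multipoles is an idea familiar from near-cloaking \cite{AKLL}. Here it is done with a signed arrangement of rescaled copies, which is iterated as in the Prouhet--Thue--Morse construction.

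Let $\bH=\{x_d>0\}$, identify $\partial\bH$ with $\R^{d-1}$, and write $B^+(y,r)=B(y,r)\cap\bH$. Let $X$ be the space of functions in $H^1(B^+(0,1))$ that vanish on $\partial\bH$, with norm $\|u\|=\|\nabla u\|_{L^2}$. A function that vanishes on $\partial\bH$ and solves $\Delta u+Eu=0$ in a half-ball is called \emph{free} there, at energy $E$.

A \emph{bump} is a function $\psi\in C_c^\infty(B(0,1/4))$ with small slope $\|\nabla\psi\|_\infty$. The diffeomorphism $x\mapsto x+\psi(x)\mathbf e_d$ removes from $\bH$ the signed volume $v(\psi)=\int\psi(x',0)\,dx'$. It pulls the form $\int(\nabla u\cdot\nabla w-Euw)$ back to
\begin{equation}\label{eq:form}
\mathfrak q_\psi(u,w)=\int\varrho\,\big(\widetilde\nabla u\cdot\widetilde\nabla w-Euw\big),\qquad
\varrho=1+\partial_d\psi,\quad \widetilde\nabla u=\nabla u-\varrho^{-1}\partial_du\,\nabla\psi .
\end{equation}
The difference $\mathfrak q_\psi-\mathfrak q_0$ defines an operator $V_\psi:X\to X^*$, of norm $O(\|\nabla\psi\|_\infty)$ for $|E|\le1$.

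We need a family of Green functions that is closed under dilations. By the series for the Bessel functions, $-\Delta-E$ has a real fundamental solution
$$
\Gamma_E(x)=|x|^{2-d}g_1(E|x|^2)+E^{(d-2)/2}g_2(E|x|^2)\log|x| .
$$
Here $g_1,g_2$ are entire, $g_2(E|x|^2)$ solves the homogeneous equation, and $g_2=0$ for odd $d$. For $z=(E,\zeta)\in[-1,1]^2$, set
$$
\Gamma_z(x)=\Gamma_E(x)+\zeta E^{(d-4)/2}\big(g_2(E|x|^2)-g_2(0)\big),\qquad
\cG_z(x,y)=\Gamma_z(x-y)-\Gamma_z(x-y^*),
$$
where $y^*=(y',-y_d)$. Constants cancel in the difference. So $\cG_z$ is a Dirichlet Green function of $-\Delta-E$ on $\bH$, with $\cG_0$ the usual one, and for $0<r\le1$,
$$
r^{d-2}\cG_z(rx,ry)=\cG_{z_r}(x,y),\qquad z_r:=\big(r^2E,\ r^2(\zeta+E\log r)\big)\in[-1,1]^2 .
$$
The second derivatives of $\Gamma_z-\Gamma_0$ are locally integrable. Hence $\cG_z$ maps functionals supported in $\overline{B(0,1/4)}$ boundedly into $H^1_{\rm loc}(\overline\bH)$, smoothly in $z$. Define the scattering operator
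$$
\cS_\psi(z)=V_\psi(I+\cG_zV_\psi)^{-1}:X\to X^* .
$$
For $y\in\partial\bH$, put $\psi_{y,r}(x)=r\psi((x-y)/r)$ and $u^{y,r}(x)=u(y+rx)/r$. Then
\begin{equation}\label{eq:scale}
\langle\cS_{\psi_{y,r}}(z)u,w\rangle=r^d\langle\cS_\psi(z_r)u^{y,r},w^{y,r}\rangle,\qquad v(\psi_{y,r})=r^dv(\psi).
\end{equation}
Finally, let $\dist(\psi,\psi')$ be the supremum of $|\langle(\cS_\psi(z)-\cS_{\psi'}(z))u,w\rangle|$ over $z=(E,\zeta)\in[-1,1]^2$ and unit vectors $u,w\in X$ that are free at energy $E$.

\begin{lemma}\label{le:bumps}
Let $q\in\mathbb N$ and $0<\epsilon<1/2$. For all small $\eta>0$ there are bumps $\psi,\psi'$ with
$$
\|\psi\|_{C^{m+1}}+\|\psi'\|_{C^{m+1}}\le\eta^{1-\epsilon},\qquad
\dist(\psi,\psi')\le\eta^q,\qquad |v(\psi)-v(\psi')|\ge\eta^{2+\epsilon}.
$$
\end{lemma}

\begin{lemma}\label{le:compare}
Let $G_*$ be a bounded domain that coincides with $\bH$ in disjoint balls $B(y_i,3h)$, $y_i\in\partial\bH$. Let $\psi,\psi'$ be bumps of sufficiently small slope. Let $G$ be the image of $G_*$ under $x\mapsto x+\sum_i\psi_{y_i,h}(x)\mathbf e_d$, and define $G'$ likewise from $\psi'$. If $\lambda_k(G)\le1/h$, then
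$$\lambda_k(G')\le\big(1+C\dist(\psi,\psi')\big)\lambda_k(G),$$
where $C$ depends only on $d$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:pair}]
Fix a smooth bounded domain $G_*$ of volume one with a flat face. Let $h=cN^{-1/d}$, and place $\asymp h^{1-d}$ disjoint balls $B(y_i,3h)$ in a compact part of the interior of that face. Take $\psi,\psi'$ from Lemma~\ref{le:bumps} with $\eta=h^{(s-1)/(1-2\epsilon)}$, and form $G,G'$ as in Lemma~\ref{le:compare}.

The two deformations have $C^s$ norm at most $Ch^{1-s}\eta^{1-\epsilon}=C\eta^\epsilon\to0$. Hence $G_0=|G|^{-1/d}G$ and $G_1=|G'|^{-1/d}G'$ eventually belong to $\cD_1(s,R_0)$, with $R_0$ depending only on $G_*$ and $s$. Put $\alpha=(|G'|/|G|)^{1/d}$. Then $\alpha\to1$, and by \eqref{eq:scale},
$$
|\alpha-1|\ge c\,h^{1-d}\,h^d\,\eta^{2+\epsilon}=c\,h^{1+(s-1)(2+\epsilon)/(1-2\epsilon)} .
$$
For small $\epsilon$ and large $N$ this exceeds $b_NN^{-\varepsilon}$.

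Both $G$ and $G'$ contain a fixed ball, so $\lambda_N(G),\lambda_N(G')\le1/h$ if the constant in $h$ is small. Lemma~\ref{le:compare}, used in both directions, gives $\lambda_k(G')/\lambda_k(G)=1+O(\eta^q)$ for $k\le N$. This ratio equals $\lambda_k(G_1)/(\alpha\lambda_k(G_0))$, and it remains to take $q$ large.
\end{proof}

\section{Asymptotic properties of the plug-in discretized MLE}\label{sec:mle}

The realized variance of $u_k$ is close to $T\sigma^2\lambda_k^{-2\gamma}$, so it gives $\lambda_k$ up to a factor common to all modes. Theorem~\ref{th:volume} identifies that factor. Accordingly, we define
$$
\ell_k=\Big(\sum_{i=1}^M|u_k(t_i)-u_k(t_{i-1})|^2\Big)^{-1/(2\gamma)},\qquad
x_k=\frac{\ell_k}{(\ell_1\cdots\ell_N)^{1/N}},\qquad
\widehat\lambda_k=x_k\Big(1\vee\sum_{j\le N}f(x_j)\Big)^{1/d},
$$
and
$$
\check\theta_{N,M,T}=-\frac{\sum_{k\le N}\widehat\lambda_k^{2\beta+2\gamma}\sum_{i=1}^Mu_k(t_{i-1})\,[u_k(t_i)-u_k(t_{i-1})]}
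{\sum_{k\le N}\widehat\lambda_k^{4\beta+2\gamma}\sum_{i=1}^Mu_k^2(t_{i-1})\,T/M}.
$$

\begin{theorem}\label{th:upper}
If $\omega\to0$, then uniformly over $\cP$,
\begin{equation}\label{eq:main}
\check\theta_{N,M,T}-\widehat\theta_{N,T}=O_\bP\big(b_N+\omega+\sqrt\omega\,a_{N,T}\big).
\end{equation}
In particular, under the sampling condition
\begin{equation}\label{eq:sampling}
T^3N^{6\beta/d+1}/M^2\to0,
\end{equation}
we have $\check\theta_{N,M,T}-\theta=O_\bP(a_{N,T}+b_N)$. If in addition $b_N=o(a_{N,T})$, then at every point of $\cP$,
\begin{equation}\label{eq:clt}
\sqrt T\,N^{\frac\beta d+\frac12}\big(\check\theta_{N,M,T}-\theta\big)\xrightarrow{\ d\ }
\mathcal N\Big(0,\frac{(4\beta/d+2)\,\theta}{\varpi^\beta}\Big).
\end{equation}
\end{theorem}

The limit in \eqref{eq:clt} is the one found in \cite{CDK} for $\widehat\theta_{N,T}$. Condition \eqref{eq:sampling} is the one used in \cite{DA} for known eigenvalues.

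For the proof, put $y_k=\lambda_k^\gamma u_k/\sigma$, so that $dy_k=-\theta\mu_ky_k\,dt+dw_k$. Write $\Delta_i$ for the increment over $[t_{i-1},t_i]$, and let
\begin{align*}
A_k&=-\frac1T\int_0^Ty_k\,dy_k, & B_k&=\frac{\mu_k}T\int_0^Ty_k^2\,dt, & Q_k&=\frac1T\sum_i(\Delta_iy_k)^2,\\
A_k'&=-\frac1T\sum_iy_k(t_{i-1})\Delta_iy_k, & B_k'&=\frac{\mu_k}M\sum_iy_k^2(t_{i-1}).
\end{align*}

\begin{lemma}\label{le:moments}
Let $\omega\to0$, fix $p\in\R$, and let $Y_k$ be one of $\log Q_k$, $Q_k^pA_k'-A_k$ and $Q_k^pB_k'-B_k$. Then, for large $N$ and all $k\le N$,
$$|\E Y_k|\le C\omega,\qquad \E Y_k^2\le C(\omega^2+M^{-1}).$$
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
Put $\varepsilon_N=\omega+(NM)^{-1/2}=\omega+\sqrt\omega\,a_{N,T}$. By Lemma~\ref{le:moments} and independence,
\begin{equation}\label{eq:avg}
\sum_{k\le N}c_kY_k=O_\bP(\varepsilon_N)\qquad\text{for deterministic weights } |c_k|\le C/N .
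\end{equation}

Let $\xi_k=-(2\gamma)^{-1}\log Q_k$, with arithmetic mean $\bar\xi$, and let $\bar\lambda$ be the geometric mean of $\lambda_1,\dots,\lambda_N$. Then $x_k=(\lambda_k/\bar\lambda)e^{\xi_k-\bar\xi}$. The function $t\mapsto f(e^t)$ has bounded derivatives, and $N^{-1}\sum_k\xi_k^2=O_\bP(\omega)$ because $M^{-1}\le\omega$. Taylor's formula and \eqref{eq:avg} give
$$
\sum_{k\le N}f(x_k)=\sum_{k\le N}f(\lambda_k/\bar\lambda)+O_\bP(N\varepsilon_N).
$$
Since $\bar\lambda\le\lambda_N$, the sum on the right may be extended to all $k$. By Theorem~\ref{th:volume} it equals $\bar\lambda^d(1+O(b_N))$, and $\bar\lambda^d\asymp N$. Therefore
$$
\widehat\lambda_k=Z\lambda_kQ_k^{-1/(2\gamma)},\qquad Z=1+O_\bP(b_N+\varepsilon_N),
$$
with the same $Z$ for all $k$. With the weights $c_k=\mu_k/\sum_{j\le N}\mu_j\le C/N$, this yields
$$
\check\theta_{N,M,T}=Z^{-2\beta}\,\frac{\sum_kc_kQ_k^{-1-\beta/\gamma}A_k'}{\sum_kc_kQ_k^{-1-2\beta/\gamma}B_k'},
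\qquad\text{while}\qquad
\widehat\theta_{N,T}=\frac{\sum_kc_kA_k}{\sum_kc_kB_k}.
$$
The variables $A_k$ and $B_k$ have bounded moments, and $\E B_k=(2\theta)^{-1}+O(1/(T\mu_k))$. So $\sum_kc_kB_k\to(2\theta)^{-1}$ in probability, uniformly over $\cP$. Now \eqref{eq:main} follows from \eqref{eq:avg}.

For $\widehat\theta_{N,T}$ we argue as in \cite{CDK}. The variables $\mu_k(A_k-\theta B_k)=-\mu_kT^{-1}\int_0^Ty_k\,dw_k$ are independent and centered. They have variance $\mu_k\E B_k/T$ and fourth moment $O(\mu_k^2/T^2)$. Hence $\widehat\theta_{N,T}-\theta=O_\bP(a_{N,T})$, and by Lyapunov's theorem,
$$
\Big(\frac T{2\theta}\sum_{k\le N}\mu_k\Big)^{1/2}\big(\widehat\theta_{N,T}-\theta\big)\xrightarrow{\ d\ }\mathcal N(0,1).
$$
Condition \eqref{eq:sampling} says that $\omega=o(a_{N,T})$. The remaining claims thus follow from \eqref{eq:main} and Weyl's law.
\end{proof}

The next result shows that the geometric error is inherent in the problem.

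\begin{theorem}\label{th:lower}
Let $R\ge R_0$, and assume that $M\le N^K$ for some fixed $K$. There is $c>0$ such that, for every $\varepsilon>0$ and all large $N$,
$$
\inf_{\vartheta}\ \sup_{\cP}\ \bP\Big(|\vartheta-\theta|\ge\max\{c\,a_{N,T},\ b_NN^{-\varepsilon}\}\Big)\ge\frac14 ,
$$
where the infimum is over all measurable functions $\vartheta$ of the data.
\end{theorem}

\begin{proof}
Suppose that two points of $\cP$, with drifts $\theta_0$ and $\theta_1$, give laws with Kullback--Leibler divergence at most $1/2$. By Pinsker's inequality, under one of them any estimator errs by at least $|\theta_1-\theta_0|/2$ with probability at least $1/4$. We give one such pair for each term of the maximum, with $\theta_0=(\theta_-+\theta_+)/2$.

First keep $\sigma$ and $G$ fixed. By Girsanov's theorem, the divergence is at most $C(\theta_1-\theta_0)^2T\sum_{k\le N}\mu_k$, even for continuous observations. So we may take $\theta_1=\theta_0+2c\,a_{N,T}$ with $c$ small.

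Next take $G_0,G_1,\alpha$ from Theorem~\ref{th:pair}, applied with $K+1$ and $\varepsilon/2$. Compare $(\theta_0,1,G_0)$ with $(\alpha^{-2\beta}\theta_0,\alpha^\gamma,G_1)$. For large $N$ the drifts differ by more than $2b_NN^{-\varepsilon}$. For $k\le N$, the coefficients $\theta\mu_k$ and $\sigma\lambda_k^{-\gamma}$ agree in the two models up to factors $1+O(\delta)$, where $\delta=N^{-K-1}$. The transition law of a sampled mode from the state $u$ is $\mathcal N(e^{-x}u,\mathsf v)$, with
$$
x=\frac{\theta\mu_kT}M,\qquad \mathsf v=\sigma^2\lambda_k^{-2\gamma}\,\frac TM\,\frac{1-e^{-2x}}{2x},
\qquad\text{and}\qquad \E u_k^2(t_i)\le\frac{\mathsf v}{1-e^{-2x}} .
$$
Between the two models, $\log\mathsf v$ changes by $O(\delta)$ and $e^{-x}$ changes by $O(\delta xe^{-x/2})$. Each transition therefore contributes $O(\delta^2)$ to the divergence. The total is $O(NM\delta^2)\to0$.
\end{proof}

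\begin{remark}
Let $T\asymp N^\tau$ with $\tau\ge0$, and let $M$ be polynomial in $N$ and satisfy \eqref{eq:sampling}. By Theorems~\ref{th:upper} and~\ref{th:lower}, the minimax rate has exponent $\min\{\beta/d+(1+\tau)/2,\ (2s-1)/d\}$. The critical smoothness is
$$s_*=\frac{2\beta+2+d(1+\tau)}4 .$$
For $s>s_*$, ignorance of the shape costs nothing asymptotically. For $s=s_*$, the rate of the MLE is still attained. For $1<s<s_*$, every estimator loses a power of $N$, and a longer horizon does not improve the exponent.
\end{remark}

\appendix
\section{Proofs of the technical lemmas}\label{app}

\begin{proof}[Proof of Lemma~\ref{le:local}]
(i) We use the finite propagation argument of \cite{CGT}. Extend $f_0$ evenly, and split it into even Schwartz functions $f_1+f_2$ with $\operatorname{supp}\widehat f_1\subset[-\rho/2,\rho/2]$ and $|f_2(\lambda)|\le C_p(1+\rho)^{-p}(1+\lambda^2)^{-d}$. Waves travel at unit speed, so the kernels of $f_1(\sqrt{-\Delta})$ for $\Omega$ and $\Omega'$ agree at $(x,x)$. By domination of heat kernels, the diagonal of $(1-\Delta_\Omega)^{-d}$ is at most its finite value for $\R^d$. This bounds the contribution of $f_2$.

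(ii) Let $\varphi$ range over a ball of $\cL_0$. The shear $x\mapsto(x',x_d+\varphi(x'))$ makes $-\Delta_{\Omega_\varphi}$ unitarily equivalent to the operator $H_\varphi$ of the uniformly elliptic form
$$
\int_\bH|\nabla'u-\partial_du\,\nabla\varphi|^2+|\partial_du|^2,\qquad u\in H_0^1(\bH).
$$
Put $S=(1+H_\varphi)^{-1}$. As in \cite{CT}, introduce the weight $W(x)=e^{-\epsilon|x-x_0|}$, with $\epsilon$ small and $x_0$ arbitrary. For $0\le j\le d$, the operator $W^jSW^{-j}:L^2\to H_0^1$ inverts a coercive form that is polynomial in $\nabla\varphi$. It is therefore smooth in $\varphi$, with bounded derivatives.

The inequality $\|a(x)b(-i\nabla)\|_{\mathfrak S_p}\le C\|a\|_p\|b\|_p$ for $p\ge2$ \cite[Theorem 4.1]{Si} shows that multiplication by $W$, from $H_0^1$ to $L^2$, lies in the Schatten class $\mathfrak S_{d+1}$. Hence
$$
W^{d+1}S^{d+1}=(W\cdot W^dSW^{-d})\cdots(W\cdot WSW^{-1})(W\cdot S)
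$$
is smooth in trace norm, with derivatives bounded independently of $x_0$. Moreover, $f_0(\sqrt{H_\varphi})=S^{d+1}g(S)$ for some $g\in C_c^\infty(\R)$. By Duhamel's formula, $g(S)=(2\pi)^{-1}\int\widehat g(t)e^{itS}dt$ is tame in operator norm.

Let $\cE_{a,l}$ be the contribution to $\cE_a$ of the sheared cube $[0,1]^{d-1}\times[l,l+1]$. Taking $x_0$ in this cube, we see that $\cE_{a,l}$ is smooth and that each derivative is $O((1+l)^{|a|})$. By (i), $\cE_{a,l}$ itself is $O((1+l)^{-p})$ for every $p$. On the unit cube of $\R^j$ we have the interpolation inequality
\begin{equation}\label{eq:interp}
\|\Phi\|_{C^j}\le C\|\Phi\|_{C^0}^{1/2}\|\Phi\|_{C^{2j}}^{1/2}.
\end{equation}
Apply it to $\Phi(t)=\cE_{a,l}(\varphi+\sum_it_i\psi_i)$, with unit vectors $\psi_i\in\cL_0$. It shows that all derivatives of $\cE_{a,l}$ decay rapidly in $l$. Thus $\cE_a=\sum_l\cE_{a,l}$ is tame.

Suppose now that $\psi_1$ vanishes on $\{|x'|\le\rho\}$. By (i), the function $\cE_a(\varphi+\sum_it_i\psi_i)-\cE_a(\varphi+\sum_{i\ge2}t_i\psi_i)$ is $O(\rho^{-p})$ for every $p$. So \eqref{eq:interp} gives
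\begin{equation}\label{eq:quasi}
D^j\cE_a(\varphi)[\psi_1,\dots,\psi_j]=O(\rho^{-p})\qquad\text{for every }p.
\end{equation}
Let $1=\sum_{l\ge0}\chi_l$ be a dyadic partition of unity on $\R^{d-1}$. For $\psi\in\cL_\nu$ we have $\|\chi_l\psi\|_0\le C2^{l\nu}\|\psi\|_\nu$. By \eqref{eq:quasi}, applied to the argument with the largest index, the series
$$\sum_{l_1,\dots,l_j}D^j\cE_a(\varphi)[\chi_{l_1}\psi_1,\dots,\chi_{l_j}\psi_j]$$
converges in the norm of $j$-linear forms on $\cL_\nu$, together with all its $\varphi$-derivatives. For $\psi\in\cL_0$, the tails $\sum_{l>L}\chi_l\psi$ are bounded in $\cL_0$ and vanish on growing balls. By \eqref{eq:quasi} again, the series agrees with $D^j\cE_a(\varphi)$ on $\cL_0$. It is the required extension.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:bumps}]
Let $\rho=\eta^{\epsilon'}$, where $0<\epsilon'<\epsilon/((m+d)(q+1))$. Fix an integer $p$, independent of $\eta$, so large that $\rho^p\le(\eta\rho^{2d})^{q+1}$. Constants may depend on $p$ and $q$, but not on $\eta$. All bumps below have slope $O(\eta)$. To a pair $(\psi,\psi')$ we attach
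$$
\delta=\dist(\psi,\psi'),\qquad v=v(\psi)-v(\psi'),\qquad \tau=\langle(\cS_\psi(0)-\cS_{\psi'}(0))x_d,x_d\rangle .
$$
Since $x_d$ is free at energy zero, $|\tau|\le C\delta$.

\emph{Step 1: the initial pair.} Fix $\psi^*\in C_c^\infty(B(0,1/4))$ with nonzero trace on $\partial\bH$. Take $\psi=\eta\psi^*_{0,\rho}$ and $\psi'=0$. By odd reflection and interior estimates, each derivative of a free $u\in X$ is bounded on $B^+(0,1/2)$ by $C\|u\|$. Thus \eqref{eq:scale} gives $\delta\le\varsigma:=C_0\eta\rho^d$.

At $E=0$ we have
$$
\tau=\inf_{w\in C_c^\infty(\bH)}\Big\{\langle V_\psi(x_d+w),x_d+w\rangle+\int_\bH|\nabla w|^2\Big\},
$$
because the minimizer in the completion solves $w=-\cG_0V_\psi(x_d+w)$. Since $\int\partial_dw=0$, the expression in braces equals $\int_\bH(\varrho|\widetilde\nabla(x_d+w)|^2-1)$. Put $g=\psi-w$. By \eqref{eq:form}, $\widetilde\nabla(x_d+\psi)=\mathbf e_d$ and $\varrho\,\mathbf e_d\cdot\widetilde\nabla g=\partial_dg$. The expression therefore becomes
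$$
\int_\bH\big(\partial_d\psi-2\partial_dg+\varrho|\widetilde\nabla g|^2\big)=v+\int_\bH\varrho|\widetilde\nabla g|^2 .
$$
As $g=\psi$ on $\partial\bH$, the trace inequality yields
\begin{equation}\label{eq:excess}
\tau-v\ge c\|\psi(\cdot,0)\|_{\dot H^{1/2}}^2\ge c\,\eta^2\rho^d .
\end{equation}

\emph{Step 2: a signed arrangement.} Let $\cM$ be the set of functions $y^ar^j\log^lr$ on $\R^{d-1}\times(0,\infty)$ with $|a|+j\ge1$ and $0\le|a|,j,l\le2p$. We claim that there are finitely many disjoint closed balls $\overline{B(y_i,r_i)}\subset B(0,1/4)$, $i\ge1$, and signs $\varepsilon_i=\pm1$, such that
\begin{equation}\label{eq:design}
\sum_i\varepsilon_ir_i^d\,\mathfrak m(y_i,r_i)=0\quad\text{for all }\mathfrak m\in\cM,\qquad \kappa:=\sum_i\varepsilon_ir_i^d\ne0 .
\end{equation}
Indeed, the components of $\mathbf m(y,r)=r^d\,(1,(\mathfrak m(y,r))_{\mathfrak m\in\cM})$ are linearly independent and tend to zero with $r$. So no nonzero linear form annihilates $\partial_r\mathbf m$ everywhere. We can thus choose points $(y_i,r_i)$, with distinct $y_i$, at which the vectors $\partial_r\mathbf m$ form a basis. Take $y_i'\ne y_i$ close to $y_i$, and a small $\kappa\ne0$. The implicit function theorem gives $r_i'$ with
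$$\sum_i\big[\mathbf m(y_i',r_i')-\mathbf m(y_i,r_i)\big]=(\kappa,0,\dots,0).$$
This is \eqref{eq:design} with distinct centers. The span of $\cM$ is invariant under separate dilations of $y$ and $r$. Shrinking first the centers and then the radii proves the claim.

Add one more ball $B(y_0,r_0)\subset B(0,1/4)$, centered on $\partial\bH$ and separated from the others. Fix $\chi\in C_c^\infty(B(y_0,r_0/4))$ such that $\int\chi(x',0)P(x')\,dx'=P(0)$ for all polynomials $P$ of degree at most $p$.

\emph{Step 3: improving a pair.} Let $(\psi,\psi')$ be any pair with $\dist(\psi,0),\dist(\psi',0)\le\varsigma$. We build a new pair $(\widetilde\psi,\widetilde\psi')$ as follows. If $\varepsilon_i=1$, put $\psi_{\rho y_i,\rho r_i}$ in $\widetilde\psi$ and $\psi'_{\rho y_i,\rho r_i}$ in $\widetilde\psi'$. If $\varepsilon_i=-1$, do the opposite. Finally, add $\kappa\tau\chi_{0,\rho}$ to $\widetilde\psi'$. We claim that the new pair is again within distance $\varsigma$ of zero, and that
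\begin{equation}\label{eq:step}
\widetilde v=\kappa\rho^d(v-\tau),\qquad \widetilde\delta\le C\rho^d\varsigma\delta+C\rho^p .
\end{equation}
The formula for $\widetilde v$ follows from \eqref{eq:scale}.

Let $\cS_i$ and $\cS_i'$, $i\ge0$, be the scattering operators of the pieces of $\widetilde\psi$ and $\widetilde\psi'$ in $B_i=B^+(\rho y_i,\rho r_i)$. The Neumann series for $\cS_{\widetilde\psi}$ converges absolutely. Grouping consecutive factors from the same piece gives the classical Foldy--Lax expansion
$$
\cS_{\widetilde\psi}=\sum_{l\ge1}(-1)^{l-1}\sum_{i_1\ne i_2,\ \dots,\ i_{l-1}\ne i_l}\cS_{i_1}\cG_z\cS_{i_2}\cdots\cG_z\cS_{i_l},
$$
and likewise for $\widetilde\psi'$. Write $\|u\|_i=\|\nabla u\|_{L^2(B_i)}$. By \eqref{eq:scale}, as forms on functions free in $B_i$, the operators $\cS_i,\cS_i'$ have norm $O(\varsigma)$, and $\cS_i-\cS_i'$ has norm $O(\delta)$.

For $x\in B_i$ and $j\ne i$, we have $(\cG_z\cS_ju)(x)=\langle\cS_ju,\cG_z(x,\cdot)\rangle$. On $B_i\times B_j$ the kernel is free in each variable, and $|\nabla_x\nabla_y\cG_z|\le C\rho^{-d}$. So $\cG_z\cS_j$ maps functions free in $B_j$ to functions free in $B_i$, with norm $O(\varsigma)$. For $\cG_z(\cS_j-\cS_j')$ the norm is $O(\delta)$.

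Now let $u,w\in X$ be free unit vectors. Then $\|u\|_i,\|w\|_i\le C\rho^{d/2}$. Summing the series shows that both new bumps are within distance $C\rho^d\varsigma\le\varsigma$ of zero. Telescoping the terms with $l\ge2$ gives
\begin{equation}\label{eq:single}
\langle(\cS_{\widetilde\psi}-\cS_{\widetilde\psi'})u,w\rangle=\sum_{i\ge0}\langle(\cS_i-\cS_i')u,w\rangle+O(\rho^d\varsigma\delta).
\end{equation}

We evaluate the terms $i\ge1$ first. The function $u^{y,r}(x)=x_d\int_0^1\partial_du(y+rx',trx_d)\,dt$ depends smoothly on $(y,r)$ up to $r=0$. Hence
$$(y,r,z')\mapsto\langle(\cS_\psi(z')-\cS_{\psi'}(z'))u^{y,r},w^{y,r}\rangle$$
has uniformly bounded derivatives near the origin, where its value is $\tau\,\partial_du(0)\partial_dw(0)$. Expand it to order $p$ and substitute $z'=z_r$. The result is this value, plus a linear combination of elements of $\cM$, plus $O((|y|+r)^p)$. By \eqref{eq:scale}, \eqref{eq:design} and the dilation invariance of the span of $\cM$,
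\begin{equation}\label{eq:dipole}
\sum_{i\ge1}\langle(\cS_i-\cS_i')u,w\rangle=\kappa\rho^d\tau\,\partial_du(0)\partial_dw(0)+O(\rho^p).
\end{equation}

For $i=0$ we use Hadamard's formula. For a bump $\phi$, the part of $\langle V_\phi u,w\rangle$ that is linear in $\phi$ is $\int_\bH\nabla\phi\cdot Y$, with
$$Y=(\nabla u\cdot\nabla w-Euw)\,\mathbf e_d-\partial_du\,\nabla w-\partial_dw\,\nabla u .$$
Since $u$ and $w$ are free, $\operatorname{div}Y=0$, and the integral equals $\int_{\partial\bH}\phi\,\partial_du\,\partial_dw$. Take $\phi=\kappa\tau\chi_{0,\rho}$. By the choice of $\chi$,
$$
\langle\cS_0'u,w\rangle=\kappa\rho^d\tau\,\partial_du(0)\partial_dw(0)+O(\rho^p+\rho^d\tau^2).
$$
As $\cS_0=0$, the leading term cancels that of \eqref{eq:dipole} in \eqref{eq:single}. Since $\tau^2\le C\varsigma\delta$, this proves \eqref{eq:step}.

\emph{Step 4: iteration.} Apply Step 3 to the initial pair $q$ times, and let $\delta_j,v_j,\tau_j$ be the values after $j$ steps. By \eqref{eq:step} and the choice of $p$, we have $\delta_j\le C\rho^{dj}\varsigma^{j+1}$ for $j\le q$. In particular, $\delta_q\le\eta^q$. Moreover,
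$$
(\kappa\rho^d)^{-q}v_q=v_0-\tau_0-\sum_{1\le j<q}(\kappa\rho^d)^{-j}\tau_j=v_0-\tau_0+O(\eta^2\rho^{2d}).
$$
By \eqref{eq:excess}, $|v_q|\ge c\,\eta^2\rho^{d(q+1)}$. Rescaling preserves slopes and each added bump has slope $O(\delta_j)$, so all slopes remain $O(\eta)$. The final $C^{m+1}$ norms are $O(\eta\rho^{-m(q+1)})$. The lemma now follows from the choice of $\epsilon'$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:compare}]
Put $\delta=\dist(\psi,\psi')$. We first work at unit scale, on $D=B^+(0,3)$, with $0\le E\le1$ and $z=(E,0)$. The lowest Dirichlet eigenvalue of $D$ exceeds $\pi^2/9>1$. So $\mathfrak q_\psi$ is positive definite on $H_0^1(D)$ when the slope is small.

Let $u\in H^1(D)$ vanish on $\partial\bH$ and satisfy $\mathfrak q_\psi(u,\cdot)=0$ on $H_0^1(D)$. Then $u_0=u+\cG_zV_\psi u$ is free, and $u=u_0-\cG_z\cS_\psi u_0$. The function $\widetilde u=u_0-\cG_z\cS_{\psi'}u_0$ satisfies the corresponding equation for $\psi'$. For $2\le|x|\le3$, the kernel $\cG_z(x,\cdot)$ and its $x$-gradient are free in $B^+(0,1)$. Hence $u-\widetilde u$ has $H^1$ norm $O(\delta\|\nabla u\|)$ on this half-annulus.

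Let $\chi$ be a cutoff that vanishes for $|x|\le2$ and equals one near $|x|=3$, and put $u'=\widetilde u+\chi(u-\widetilde u)$. The two equations give $\mathfrak q_\psi(u,u)=\mathfrak q_0(u,\chi u)$ and $\mathfrak q_{\psi'}(\widetilde u,\widetilde u)=\mathfrak q_0(\widetilde u,\chi\widetilde u)$. Consequently,
\begin{equation}\label{eq:transplant}
\mathfrak q_{\psi'}(u',u')\le\mathfrak q_\psi(u,u)+C\delta\|\nabla u\|^2 .
\end{equation}
The map $u\mapsto u'$ is linear and preserves boundary values. For small slopes, $\|\nabla u\|\le2\|\nabla u'\|$.

Now let $E=\lambda_k^2(G)\le h^{-2}$. Pull the forms of $-\Delta-E$ on $G$ and $G'$ back to forms $\mathfrak q$ and $\mathfrak q'$ on $H_0^1(G_*)$. Then $\mathfrak q\le0$ on a subspace of dimension $k$. For $u$ in this subspace, replace $u$ in each $B^+(y_i,3h)$ by the solution of the $\mathfrak q$-equation with the same boundary values. By positive definiteness, this does not increase $\mathfrak q$. Then apply the rescaled map above in each half-ball, and call the result $u'$.

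The map $u\mapsto u'$ is injective. Indeed, if $u'=0$, then $u$ vanishes outside the half-balls, and $\mathfrak q$ is positive definite on such functions. By \eqref{eq:transplant}, $\mathfrak q'(u',u')\le C\delta\|\nabla u'\|^2$. The Rayleigh quotient of $G'$ is therefore at most $E/(1-C\delta)$ on a subspace of dimension $k$, and the min-max principle completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:moments}]
Drop the index $k$ and put $\Delta t=T/M$. In this proof, $O(\cdot)$ is meant in $L^q(\bP)$ for every finite $q$. We have $M^{-1}\le\omega$, $\mu\Delta t\le C\omega$ and $\mu T\ge c$. By Gaussianity, $y(t)=O(\mu^{-1/2})$ and $y(t)-y(t')=O(|t-t'|^{1/2})$. In particular, $A=(1-y^2(T)/T)/2$ and $B$ are $O(1)$.

Let $S=T^{-1}\sum_i(\Delta_iw)^2-1=O(M^{-1/2})$. Square the identity
$$\Delta_iy=\Delta_iw-\theta\mu\Delta t\,y(t_{i-1})+O(\mu\Delta t^{3/2})$$
and sum over $i$. Burkholder's inequality gives $\sum_iy(t_{i-1})\Delta_iw=O((T/\mu)^{1/2})$, and so $Q=1+S+O(\omega)$. Summation by parts gives $A'=A+(Q-1)/2$. By It\^o's formula,
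$$
B-B'=\frac\mu T\sum_i\int_{t_{i-1}}^{t_i}(t_i-t)\big[(1-2\theta\mu y^2)\,dt+2y\,dw\big]=O(\omega).
$$

Given the past, $\Delta_iy$ is Gaussian with variance at least $\Delta t/2$. Hence $\E e^{-tQ}\le(1+t/M)^{-M/2}$ for $t>0$, and each negative moment of $Q$ is bounded for large $M$. Taylor's formula now gives $\log Q=S+O(\omega)$ and $Q^p=1+pS+O(\omega)$. Thus
$$
Q^pA'-A=S\,(pA+\tfrac12)+O(\omega),\qquad Q^pB'-B=pSB+O(\omega).
$$
This proves the bounds on second moments. For the means, note that $\E S=0$. By Wick's formula and Bessel's inequality,
$$
0\le\E\big[Sy^2(t)\big]=\frac2T\sum_i\big(\E[y(t)\Delta_iw]\big)^2\le\frac2M\,\E y^2(t).
$$
So $\E[SA]$ and $\E[SB]$ are $O(M^{-1})$, which is $O(\omega)$.
\end{proof}

\begin{thebibliography}{AKLL13}
\small
\bibitem[AKLL13]{AKLL} H. Ammari, H. Kang, H. Lee and M. Lim. Enhancement of near cloaking using generalized polarization tensors vanishing structures. Part I. \emph{Comm. Math. Phys.} 317, 2013.
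\bibitem[AR21]{AR} R. Altmeyer and M. Rei\ss. Nonparametric estimation for linear SPDEs from local measurements. \emph{Ann. Appl. Probab.} 31, 2021.
\bibitem[Bro93]{Br} R. M. Brown. The trace of the heat kernel in Lipschitz domains. \emph{Trans. Amer. Math. Soc.} 339, 1993.
\bibitem[CDK19]{CDK} I. Cialenco, F. Delgado-Vences and H.-J. Kim. Drift estimation for discretely sampled SPDEs. arXiv:1904.10884, 2019.
\bibitem[CGT82]{CGT} J. Cheeger, M. Gromov and M. Taylor. Finite propagation speed, kernel estimates for functions of the Laplace operator, and the geometry of complete Riemannian manifolds. \emph{J. Differential Geom.} 17, 1982.
\bibitem[Cia18]{C} I. Cialenco. Statistical inference for SPDEs: an overview. \emph{Stat. Inference Stoch. Process.} 21, 2018.
\bibitem[CT73]{CT} J. M. Combes and L. Thomas. Asymptotic behaviour of eigenfunctions for multiparticle Schr\"odinger operators. \emph{Comm. Math. Phys.} 34, 1973.
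\bibitem[DA24]{DA} S. Douissi and F. Alshahrani. Parameter estimation for fractional stochastic heat equations: Berry--Ess\'een bounds in CLTs. arXiv:2409.05416, 2024.
\bibitem[FG11]{FG} R. L. Frank and L. Geisinger. Two-term spectral asymptotics for the Dirichlet Laplacian on a bounded domain. In \emph{Mathematical Results in Quantum Physics}, World Scientific, 2011.
\bibitem[FL24]{FL} R. L. Frank and S. Larson. Riesz means asymptotics for Dirichlet and Neumann Laplacians on Lipschitz domains. arXiv:2407.11808, 2024.
\bibitem[HR95]{HR} M. Huebner and B. L. Rozovskii. On asymptotic properties of maximum likelihood estimators for parabolic stochastic PDE's. \emph{Probab. Theory Related Fields} 103, 1995.
\bibitem[HT19]{HT} F. Hildebrandt and M. Trabs. Parameter estimation for SPDEs based on discrete observations in time and space. arXiv:1910.01004, 2019.
\bibitem[HW23]{HW} X. He and Z. Wang. Riemannian metrics with prescribed volume and finite parts of Dirichlet spectrum. arXiv:2308.03115, 2023.
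\bibitem[Kac66]{Kac} M. Kac. Can one hear the shape of a drum? \emph{Amer. Math. Monthly} 73, 1966.
\bibitem[Kri19]{Kr} P. K\v r\'\i\v z. A space-consistent version of the minimum-contrast estimator for linear stochastic evolution equations. arXiv:1901.00653, 2019.
\bibitem[Loh96]{Lo} J. Lohkamp. Discontinuity of geometric expansions. \emph{Comment. Math. Helv.} 71, 1996.
\bibitem[Sim05]{Si} B. Simon. \emph{Trace Ideals and Their Applications}, 2nd edition. Amer. Math. Soc., 2005.
\bibitem[Ste19]{St} A. B. Stern. Finite-rank approximations of spectral zeta residues. \emph{Lett. Math. Phys.} 109, 2019.
\bibitem[SZ16]{SZ} H. F. Smith and M. Zworski. Heat traces and existence of scattering resonances for bounded potentials. \emph{Ann. Inst. Fourier} 66, 2016.
\bibitem[vdB87]{vdB} M. van den Berg. On the asymptotics of the heat equation and bounds on traces associated with the Dirichlet Laplacian. \emph{J. Funct. Anal.} 71, 1987.
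\end{thebibliography}

\end{document}
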